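# Relaxation time of a random bipartite state conditioned on its entanglement entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition a random pure state of $\mathbb C^N\otimes\mathbb C^N$ to lie in a tail of the distribution of its Rényi entropy $S_q$, beyond the value $\ln N-z$. For fixed $q\ge1$ and $z>0$, we determine the exponential order of the relaxation time of Brownian motion confined to this tail. The time is exponential in $N$ exactly when $z$ lies in an explicit window, strictly between the typical deficit $\bar z(q)$ and a spinodal point $z_0(q)$. There it equals $e^{NB(z)+o(N)}$, with an explicit barrier $B$. It is subexponential at $z_0$ and at most polynomial for all other $z$. For the von Neumann entropy the window is $1/2<z<\ln 2$. The lower bound also holds for the Metropolis algorithm with sufficiently small steps.

## 1 Introduction

A uniformly random pure state of $\mathbb C^N\otimes\mathbb C^N$ is highly entangled. Its entropy deficit $\ln N-S_q$ converges to a constant $\bar z(q)$, equal to $1/2$ for the von Neumann entropy [2]. Nadal, Majumdar and Vergassola [1] computed the probability of the other values $z$ of the deficit by treating the Schmidt eigenvalues as a Coulomb gas. For $z<\bar z$ the charges form a single sea. For $z>\bar z$ one charge leaves the sea and carries the whole excess.

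The single-sea solution continues past $\bar z$, up to a value $z_0(q)$. This continuation is called metastable in [1], and for fixed $z>\bar z$ it does not contribute to the distribution. For the purity it was also studied in [3,4]. For the von Neumann entropy the evaporation of the largest eigenvalue was found to be a continuous transition [5], so one might expect no metastability at all. All these statements concern saddle points.

The formulas of [1] were tested with a random walk that is forbidden to leave the tail. We ask how long such a confined dynamics takes to equilibrate. Equivalently, does the set of states with a given entropy bound have a bottleneck? We know of no earlier estimate of its spectral gap. We show that an exponentially narrow bottleneck exists precisely for $\bar z<z<z_0$, for every $q\ge 1$, and we compute its exponent. The spinodal $z_0$, which leaves no trace in the rate function of the entropy, is therefore a dynamical transition point.

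The barrier has the form of the one-eigenvalue instanton action of matrix models [6], and our lower bound adapts the usual large deviation argument for a largest eigenvalue [7]. Dynamics in a non-confining potential was studied in [8], and an exact metastability rate for spiked matrix models in [9].

The main work is the upper bound. The general Arrhenius law [10] concerns a fixed dimension, whereas here the dimension grows and every other possible trap must be excluded. We use vector fields in the spirit of the Lyapunov method [11], together with a classification of stationary densities. The latter was done for a quartic potential in [12].

Section 2 defines the model and Section 3 states the results. Section 4 finds the stationary densities. Sections 5 and 6 prove the upper and lower bounds.

## 2 Random bipartite state with an entropy constraint

### 2.1 Relaxation time

A pure state is a complex $N\times N$ matrix $X$ with $\operatorname{Tr}XX^\dagger=1$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $XX^\dagger$, and let $S_q=\frac1{1-q}\ln\sum_i\lambda_i^q$. Throughout, $q\ge1$ is fixed, and formulas at $q=1$ are understood as limits. The tails are

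$$\Omega_z=\{S_q\ge\ln N-z\}\quad(0<z\le\bar z),\qquad \Omega_z=\{S_q\le\ln N-z\}\quad(z>\bar z).$$

Let $\mu$ be the uniform probability measure on $\Omega_z$. The relaxation time is

$$\tau_N(z)=\sup_f\frac{\operatorname{Var}_\mu f}{\mathcal E(f)},\qquad \mathcal E(f)=\int|\nabla f|^2d\mu ,$$

where $f$ ranges over Lipschitz functions on the unit sphere. This is the inverse spectral gap of reflected Brownian motion in $\Omega_z$. The choice $f=\operatorname{Re}X_{11}$ gives $\tau_N\ge1/(2N^2)$.

### 2.2 Associated Coulomb gas

Let $\bar f$ be the average of $f(UXU')$ over $U(N)\times U(N)$. This group has spectral gap at least $1$ in the Hilbert–Schmidt metric, and $(U,U')\mapsto UXU'$ is $\sqrt2$-Lipschitz. Hence $\int(f-\bar f)^2d\mu\le2\mathcal E(f)$. Also $\mathcal E(\bar f)\le\mathcal E(f)$. Restricting to functions of the spectrum thus changes $\tau_N$ by at most $2$, and we do so from now on.

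Put $x_i=N\lambda_i$. On the simplex $\sum x_i=N$, the density of these variables is proportional to $\Delta^2=\prod_{i<j}(x_i-x_j)^2$ [1,2]. A tangent vector $v$ has spherical length $|v|^2=\sum v_i^2/(4Nx_i)$. Define

$$F(x)=\frac{x^q-x}{q-1},\qquad \hat\rho=\frac1N\sum_i\delta_{x_i},\qquad \bar F=\int F\,d\hat\rho,\qquad r=\frac{e^{(q-1)z}-1}{q-1}.$$

The function $F$ is strictly convex, superlinear and at least $-1$. For $z>\bar z$ we have $\Omega_z=\{\bar F\ge r\}$. Since $xF'=qF+x$, on the boundary $\bar F=r$ we have

$$\frac1N\sum_i x_iF'(x_i)=\kappa:=qr+1 .$$

We write $\phi[x,y]=\frac{\phi(x)-\phi(y)}{x-y}$, with $\phi[x,x]=\phi'(x)$. Measures carry the weak topology, and $\rho_{\rm MP}$ is the Marchenko–Pastur law on $[0,4]$. Constants $c,C>0$ do not depend on $N$.

### 2.3 Integration by parts

Let $z>\bar z$. Call a vector field $v$ *admissible* if $\sum v_i=0$, if $v_i=0$ when $x_i=0$, and if $\sum F'(x_i)v_i\ge0$ on $\{\bar F=r\}$. Our fields will be continuous, with integrable derivatives.

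Let $\operatorname{div}$ be the divergence with respect to $\mu$. An admissible field has no outward flux, and $\Delta$ vanishes on the walls $x_i=x_j$. So for $\int f^2d\mu=1$,

$$\int f^2\operatorname{div}v\,d\mu\le2\sup|v|\,\sqrt{\mathcal E(f)}.\tag{1}$$

Given a field $w$ on $\mathbb R^N$, set $\bar w=\frac1N\sum w_i$ and $v=w-\bar w\,x$. Then

$$\operatorname{div}v=\sum_i\partial_iw_i+\sum_{i\ne j}\frac{w_i-w_j}{x_i-x_j}-(N^2-1)\bar w-x\cdot\nabla\bar w,\tag{2}$$

and the boundary condition becomes $\sum_i(F'(x_i)-\kappa)w_i\ge0$.

## 3 Relaxation time: summary of results

We first recall the single-sea solution of [1]. Let $c_q=\Gamma(q+\frac12)/(\sqrt\pi\,\Gamma(q+1))$ and $L_0=4(q+1)/q$. The function

$$z(L)=\ln L+\frac1{q-1}\ln\left[c_q\Big(2-\frac{(q-1)L}{2(q+1)}\Big)\right]\tag{3}$$

increases on $[4,L_0]$, from $\bar z=z(4)$ to

$$z_0=z(L_0)=\bar z+\frac{q\ln(1+1/q)-\ln2}{q-1}.$$

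For $\bar z<z\le z_0$, let $L\in(4,L_0]$ solve $z(L)=z$, and define

$$V'(x)=\frac4L+\frac{2(q+1)(L-4)}{(q-1)L^2}\Big(2-\frac{(x/L)^{q-1}}{c_q}\Big),\tag{4}$$

$$H(x)=\int_0^L\frac{xV'(x)-yV'(y)}{x-y}\,\frac{dy}{\pi\sqrt{y(L-y)}},\qquad \rho_z(x)=\frac{H(x)}{2\pi}\sqrt{\frac{L-x}{x}}\quad(0<x<L).\tag{5}$$

Section 4 shows that $H$ decreases strictly and has a unique zero $x_*\ge L$, with $x_*=L$ only for $z=z_0$. The barrier is

$$B(z)=\int_L^{x_*}H(x)\sqrt{\frac{x-L}{x}}\,dx.\tag{6}$$

**Theorem.** *Fix $q\ge1$ and $z>0$.*

1. *If $z\le\bar z$, then $\tau_N(z)\le6$.*
2. *If $\bar z<z\le z_0$, then $\frac1N\ln\tau_N(z)\to B(z)$. Here $B(z)>0$ for $z<z_0$, and $B(z_0)=0$.*
3. *If $z>z_0$, there is $K=K(q,z)$ such that $\tau_N(z)\le N^K$ for large $N$.*

As $z\downarrow\bar z$, $H\to1$ locally uniformly, so $B\to\infty$. The mildest of the right tails are thus the slowest. Near $z_0$ we have $H(L)\asymp x_*-L\asymp L_0-L\asymp(z_0-z)^{1/2}$, so $B\asymp(z_0-z)^{5/4}$. This is the exponent of pure two-dimensional gravity [6].

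**A simple case: $q=2$.** Write the constraint as $\sum\lambda_i^2\ge s/N$. The window is $2<s<9/4$. The function $H$ is linear, and (6) gives

$$B=2\left[\frac{(2+\cosh\vartheta)\sinh\vartheta}{1+2\cosh\vartheta}-\vartheta\right],\qquad\cosh\vartheta=\frac1{1-\sqrt{9-4s}}.$$

Thus $B\sim\frac1{2(s-2)}$ as $s\downarrow2$, and $B\sim\frac{64}{45}(\frac94-s)^{5/4}$ as $s\uparrow\frac94$.

**The case $q=1$: von Neumann entropy.** Here $z=\ln(L/4)-L/8+1$ and

$$V'(x)=\frac4L-\frac{8(L-4)}{L^2}\Big(\ln\frac{4x}L-1\Big).$$

The window is $\frac12<z<\ln2$.

## 4 Stationary densities of the Coulomb gas

A *test function* is $\phi(x)=xh(x)$, with $h$ smooth and compactly supported in $[0,\infty)$. A probability measure $\rho$ on $[0,\infty)$ is *stationary for $V$* if, for all test functions,

$$\iint\phi[x,y]\,d\rho(x)\,d\rho(y)=\int V'\phi\,d\rho.\tag{7}$$

We do not assume that $\rho$ minimizes anything, or that its support is connected.

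**Lemma 1.** *(a) If $\rho$ is stationary for $V'=1$, then $\rho=\rho_{\rm MP}$.*

*(b) Suppose $\rho$ has mean $1$, satisfies $\int F\,d\rho<\infty$, and is stationary for $V'=A-gF'$ with $g>0$. Then $V'$ and $\rho$ are given by (4) and (5) for some $z\in(\bar z,z_0]$. Conversely, each $\rho_z$ is stationary for (4), has mean $1$, and satisfies $\int F\,d\rho_z=r$.*

*Proof.* By dominated convergence, (7) extends to smooth Lipschitz $\phi$ with $\phi(0)=0$. Let $G(\zeta)=\int d\rho(x)/(\zeta-x)$ and $U=xV'$. The choice $\phi=x/(\zeta-x)$ gives

$$\zeta G(\zeta)^2=\int\frac{U(x)}{\zeta-x}\,d\rho(x).$$

For $V'=1$ this reads $\zeta G^2=\zeta G-1$, which proves (a).

*The support is a finite union of intervals.* In case (b), $V'<0$ beyond some $R$. Take $\phi$ nondecreasing, zero on $[0,R]$ and positive afterwards. Then (7) shows that $\rho$ is carried by $[0,R]$. The equation for $G$ can be written

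$$(V'-2G)^2=Q:=V'^2-\frac{4P}\zeta,\qquad P(\zeta)=\int U[\zeta,x]\,d\rho(x).$$

The function $Q$ is analytic off $(-\infty,0]$. Near $0$ we have $P=O(|\ln|\zeta||)$, so $G=O(|\zeta|^{-3/4})$. Hence $\rho$ has density $\sqrt{\max(-Q,0)}/2\pi$, and the boundary values of $G$ satisfy $G_++G_-=V'$ on the support.

Since $U$ is concave, $P$ decreases on $(0,\infty)$. Since $Q$ is negative somewhere, $P$ is positive somewhere, and so is bounded below by a positive constant near $0$. As $xV'(x)^2\to0$, we get $Q<0$ near $0$. By analyticity, the support is a finite union of disjoint intervals $[a_i,b_i]$ with $a_1=0$.

*There is only one interval.* Put

$$\omega(\zeta)=\prod_i\Big(\frac{\zeta-a_i}{\zeta-b_i}\Big)^{1/2}=1+\int\frac{dm(y)}{\zeta-y},$$

where $dm=|\omega|\,dy/\pi$ on the support. Then

$$2G(\zeta)\omega(\zeta)=\int\frac{V'(y)\,dm(y)}{\zeta-y}.\tag{8}$$

Indeed, both sides have the same jumps, vanish at infinity, and have endpoint singularities weaker than poles. Therefore

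$$H(x):=(V'-2G)\,\omega=V'(x)+\int V'[x,y]\,dm(y).$$

On the support, $H=2\pi\rho|\omega|\ge0$.

We claim that $H$ is strictly decreasing on $(0,\infty)$. For $q\ge2$ this holds because $V'$ is strictly decreasing and concave. For $1\le q<2$, we have

$$V'(x)=V'(1)+c\int_0^\infty u^{q-1}\Big(\frac1{x+u}-\frac1{1+u}\Big)du,\qquad c>0.$$

The linear map $V'\mapsto H$ fixes constants and multiplies $1/(x+u)$ by $\omega(-u)>0$. The claim follows.

If a second interval existed, $\omega(a_2)=0$ would give $H(a_2)=0$. Then $H<0$ on $(a_2,b_2)$, which is impossible.

*Identification.* The support is thus $[0,L]$, and $H$ and $\rho$ have the form (5). Let $\langle\cdot\rangle$ denote the arcsine average on $[0,L]$, so that $\langle y^q\rangle=c_qL^q$. Expanding (8) at infinity gives $\langle U\rangle=2$ and $\langle yU\rangle=2+L$.

These two linear equations for $A$ and $g$ have the solution (4), and $g>0$ means $L>4$. Using $\langle(L^q-y^q)/(L-y)\rangle=2qc_qL^{q-1}$, we find

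$$H(L)=\frac{4q(L_0-L)}{L^2}.$$

So $\rho\ge0$ exactly when $L\le L_0$. Since $H\to-\infty$ at infinity, the claims about $x_*$ also follow.

Conversely, given (4), formula (8) defines the Stieltjes transform of $\rho_z$. This measure has mass and mean $1$ and satisfies $G_++G_-=V'$, hence (7). Finally, $\phi=x$ gives

$$A-g\Big(q\int F\,d\rho+1\Big)=1,\tag{9}$$

and substituting (4) yields (3). ∎

The effective potential $W(x)=V(x)-2\int\ln|x-y|\,d\rho_z(y)$ is constant on $[0,L]$, and $W'=H/\omega$ beyond $L$. It rises by $B$ on $[L,x_*]$ and then decreases.

## 5 Upper bound on the relaxation time

### 5.1 The left tail

For $z\le\bar z$, the ordered spectra in $\Omega_z$ form a convex body on which $\Delta^2$ is log-concave. For any partition of such a body into $S_1,S_2,S_3$, Lovász and Vempala [13] prove

$$\mu(S_3)\ge d(S_1,S_2)\,\mu(S_1)\,\mu(S_2),$$

where $d$ is the cross-ratio distance. This distance dominates the Hilbert metric of the body, whose infinitesimal length is at least $\max_i|v_i|/x_i\ge2|v|$. The spherical Cheeger constant is thus at least $1$, and the gap is at least $1/4$. With Section 2.2, this proves part 1.

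From now on $z>\bar z$. A *slow sequence* is a sequence of Lipschitz functions $f=f_N$, possibly along a subsequence, such that $\int f^2d\mu=1$ and $\mathcal E(f)$ decays faster than every power of $N$. Write $\nu=f^2\mu$. By (1),

$$\int\operatorname{div}v\,d\nu\le o(1)\tag{10}$$

for admissible fields of polynomially bounded length. We now find where $\nu$ can be concentrated.

### 5.2 Shape of the sea

The pair $(\hat\rho,\bar F)$ lies in the compact space of pairs $(\rho,u)$ with $\int x\,d\rho\le1$ and $u\in[r,\infty]$.

**Lemma 2.** *For a slow sequence, let $(\rho,u)$ be in the support of a limit law of $(\hat\rho,\bar F)$ under $\nu$. Then either $\rho=\rho_{\rm MP}$, or $z\le z_0$ and $(\rho,u)=(\rho_z,r)$.*

*Proof.* For a test function $\phi=xh$, define the bounded continuous functions of $\rho$

$$D(\phi)=\iint\phi[x,y]\,d\rho\,d\rho-\int\phi\,d\rho,\qquad \Lambda(\phi)=\int(F'-\kappa)\phi\,d\rho .$$

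Take $w_i=\phi(x_i)$ in (2), and evaluate $D$ and $\Lambda$ at $\hat\rho$. Then $\operatorname{div}v=N^2D+O(1)$. The field $\chi v$ is admissible for each of the choices

$$\chi=D_+\Lambda_+,\qquad \chi=D_+\min(1,\bar F-r),\qquad \chi=D_+\ \text{ if $h$ is nondecreasing}.$$

In the last case, the boundary condition is the positivity of the covariance of $F'$ and $h$ under the weights $x_i/N$.

Since $v_i=O(x_i)$, we have $v\cdot\nabla\chi=O(1)$. So (10) gives $\int\chi D\,d\nu\to0$, where $\chi D\ge0$. At the point $(\rho,u)$, it follows that

$$D(\phi)>0\quad\Longrightarrow\quad\Lambda(\phi)\le0,\quad u=r,\quad h\text{ is not nondecreasing}.\tag{11}$$

If $D\equiv0$, then $\rho=\rho_{\rm MP}$ by Lemma 1(a). Otherwise $u=r$, so $\int F\,d\rho\le r$, and $\rho$ has mean $1$ by uniform integrability. Since $D$ and $\Lambda$ are linear in $\phi$, (11) also forces $\Lambda=-\alpha D$ with $\alpha\ge0$.

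Suppose $\alpha=0$. Then $\rho$ is carried by $0$ and the point where $F'=\kappa$, and it has an atom at the latter. A nondecreasing $h$ with values in $[-1,0]$ and a large slope at that atom has $D>0$. This contradicts (11).

So $\alpha>0$, and $\rho$ is stationary for $V'=1+g\kappa-gF'$ with $g=1/\alpha$. Equation (9) gives $\int F\,d\rho=r$, and Lemma 1(b) concludes. ∎

### 5.3 Only one charge can be far from the sea

Lemma 2 does not see a vanishing fraction of the charges. The next lemma excludes traps made of several distant charges, at any scale.

**Lemma 3.** *For a slow sequence and every integer $n\ge1$, $\int\frac1N\sum_{i\ge2}x_i^n\,d\nu$ is bounded.*

*Proof.* We push the other distant charges down, and push $x_1$ up to maintain the constraint. Let $p=2n+1$, $\eta=1/(16p)$ and $a=F'-\kappa$. Choose $R\ge1$ with $a(R)\ge1$, and put $\theta(x)=(x-R)_+^p$. For $i\ge2$ set

$$\theta_i=\theta(x_i),\qquad\theta_i'=\theta'(x_i),\qquad\delta_i=1-\frac{x_i}{x_1},\qquad\gamma_i=1-\frac{a(x_i)}{a(x_1)},$$

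with $\gamma_i=0$ if $x_i<R$. Take

$$w_i=-\theta_i\delta_i\quad(i\ge2),\qquad w_1=\sum_{i\ge2}\theta_i\delta_i(1-\gamma_i).$$

Then $\sum a(x_i)w_i=0$, so $v$ is admissible. Its length is polynomially bounded.

Since $xa'(x)=qx^{q-1}$ is nondecreasing, $a(x_1)-a(x_i)\ge qx_i^{q-1}\delta_i$. Also $a(x)\le Cx^{q-1/2}$ for $x\ge R$. Hence

$$\gamma_i\ge c\,\delta_i/\sqrt{x_i}\qquad(x_i\ge R).\tag{12}$$

We now bound the terms of (2). First,

$$-(N^2-1)\bar w\ge\frac N2\sum_{i\ge2}\theta_i\delta_i\gamma_i .$$

Next, $\partial_iw_i=\theta_i/x_1-\theta_i'\delta_i$ for $i\ge2$. The ratio $xa'/a$ is bounded on $[R,\infty)$, and $\theta_i/N\le\theta_i/x_1\le\theta_i'$. These facts give

$$\sum_i\partial_iw_i-x\cdot\nabla\bar w\ge\sum_{i\ge2}\Big(\frac{\theta_i}{x_1}-C\theta_i'\delta_i\Big).$$

Finally, dropping positive terms, the sum over pairs is at least $-2\sum_{2\le i<j}T_{ij}$, where

$$T_{ij}=\delta_i\,\theta[x_i,x_j]-\frac{\theta_j}{x_1}-\frac{\theta_i\delta_i(1-\gamma_i)}{x_1-x_j}.$$

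We always have $T_{ij}\le\theta_i'$. There are two sharper bounds.

- Suppose $\delta_j\ge\eta$. Since $\theta_i/(x_1-x_j)\ge\theta[x_i,x_j](1-\delta_i/\delta_j)$, we get $T_{ij}\le\theta_i'\delta_i(\gamma_i+\delta_i/\eta)$.
- Suppose $\delta_j<\eta$ and $x_i\ge2R$. Then $\theta_j\ge\theta_i/2$ and $\delta_i\theta_i'\le\theta_i/(4x_1)$, so $T_{ij}\le-cx_1^{2n}$.

Fix a large constant $R'\ge2R$. Indices with $x_i\le R'$ contribute at least $-CN^2$ in total. For $x_i>R'$, use (12) and $\theta_i'\le2p\theta_i/x_i$. Apart from pairs of the second kind, the index $i$ then contributes at least

$$\frac N2\theta_i\delta_i\gamma_i+\frac{\theta_i}{x_1}-C\theta_i'\delta_i-CN\theta_i'\delta_i(\gamma_i+\delta_i)\ \ge\ \frac{\theta_i}{x_i}\big(cN\delta_i^2+1-C\delta_i\big).$$

For large $N$ this is at least $cx_i^{2n}(1+N\delta_i^2)$.

Let $k=\#\{i\ge2:\delta_i<\eta\}$. Adding the pairs of the second kind and applying Cauchy–Schwarz, we obtain

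$$\operatorname{div}v\ge c\Big(k^2x_1^{2n}+N\sum_{\delta_i\ge\eta}x_i^{2n}\Big)-CN^2\ge\frac c2\Big(\sum_{i\ge2}x_i^n\Big)^2-CN^2 .$$

Now apply (10). ∎

### 5.4 Escape from the metastable sea

Let $\bar z<z\le z_0$. We construct a flow that moves one charge while the sea maintains both the trace and the entropy.

Fix smooth $\phi_1,\phi_2$ supported in $[L/4,L/2]$, such that the two vectors $(\int\phi_k\,d\rho_z,\int F'\phi_k\,d\rho_z)$ are linearly independent. For $\hat\rho$ near $\rho_z$ and $x_1>3L/4$, there is a unique linear combination $\phi$ of them with

$$\int\phi\,d\hat\rho=1,\qquad\int F'\phi\,d\hat\rho=F'(x_1).$$

Its coefficients are $O(F'(x_1))$. Let $\Phi_t$ be the flow of

$$v_1=1,\qquad v_j=-\phi(x_j)/N\quad(j\ne1).$$

It conserves $\sum x_i$ and $\bar F$.

Since $V'$ is a combination of $1$ and $F'$, we have $\int V'\phi\,d\hat\rho=V'(x_1)$. Apply (7) to $\phi_1$ and $\phi_2$. For any $\varepsilon>0$, if $\hat\rho$ is close enough to $\rho_z$ and $N$ is large, we get

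$$\Big|\operatorname{div}v-2\sum_{j\ne1}\frac1{x_1-x_j}+NV'(x_1)\Big|\le\varepsilon NF'(x_1).\tag{13}$$

Let $J_t$ be the Jacobian of $\Phi_t$ with respect to $\mu$, so that $\partial_t\ln J_t=(\operatorname{div}v)\circ\Phi_t$.

**Lemma 4.** *For each $\varepsilon>0$ there is a neighbourhood $\mathcal U$ of $\rho_z$ with the following property. Let $\mathcal A=\{\hat\rho\in\mathcal U,\ \bar F\le r+1\}$. For large $N$ and all Lipschitz $f$,*

$$\int_{\mathcal A}f^2d\mu\le2e^{-N}\int f^2d\mu+e^{N(B+\varepsilon)}\mathcal E(f).$$

*Proof.* On $\mathcal A$ we have $F(x_1)=O(N)$. So during any fixed time $T$ we have $F'(x_1)=o(N)$, the measure $\hat\rho$ changes by $o(1)$, and $|v|\le1$. The order of the charges is preserved.

Put $\xi=\max(x_1,L)$. If $\mathcal U$ is small, then $\xi-x_1$ is small. For any fixed $\eta>0$,

$$\frac1{x_1-x_j}\ge\frac1{|\xi-x_j|+\eta}.$$

The right side is bounded and Lipschitz in $x_j$, uniformly in $\xi$, and its integral against $\rho_z$ is $G(\xi+\eta)$. Taking first $\eta$ and then $\mathcal U$ small, we deduce from (13) that

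$$\operatorname{div}v\ge-N\big[W'(x_1)+2\varepsilon F'(x_1)\big].$$

Beyond a fixed $R$ we have $W'\le-gF'/2$ and $F'\ge1$. There $\operatorname{div}v\ge Ng/4$, provided $\varepsilon\le g/8$. On any interval, $W$ rises by at most $B$. Hence, for a sufficiently large fixed $T$,

$$J_t\ge e^{-N(B+C\varepsilon)}\quad(0\le t\le T),\qquad J_T\ge e^N .$$

Integrate the inequality

$$f(x)^2\le2f(\Phi_Tx)^2+2T\int_0^T|\nabla f|^2(\Phi_tx)\,dt$$

over $\mathcal A$, change variables, and rename $\varepsilon$. ∎

### 5.5 The condensed phase

Let $b=\frac12(r-\int F\,d\rho_{\rm MP})>0$. For a small fixed $\epsilon>0$, define

$$\mathcal C=\{x\in\Omega_z:\ F(x_1)\ge bN,\ x_2\le N^{\epsilon}\}.$$

**Lemma 5.** *For small $\epsilon$ and large $N$, the measure $\mu(\cdot\,|\,\mathcal C)$ has relaxation time at most $N$.*

*Proof.* Use the coordinates $\sigma_i=\sqrt{x_i}$ for $i\ge2$, so that $x_1=N-|\sigma|^2$. The density is proportional to

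$$\prod_i\sigma_i\,(N-|\sigma|^2-\sigma_i^2)^2\prod_{i<j}(\sigma_i-\sigma_j)^2(\sigma_i+\sigma_j)^2,$$

which is log-concave. The ordering of the charges and the conditions $F(x_1)\ge bN$, $x_2\le N^\epsilon$ define a convex set. The remaining condition is

$$\Psi(\sigma):=F(N-|\sigma|^2)+\sum_{i\ge2}F(\sigma_i^2)\ge Nr .$$

Suppose $\partial_h\Psi=0$ for a unit vector $h$. Then $\sigma\cdot h=\sum F'(x_i)\sigma_ih_i/F'(x_1)$, and by Cauchy–Schwarz

$$\partial_h^2\Psi\le\frac{4F''(x_1)}{F'(x_1)^2}\sum_{i\ge2}x_iF'(x_i)^2+\max_{i\ge2}\big(2F'(x_i)+4x_iF''(x_i)\big)-2F'(x_1).$$

For $q>1$ we have $x_1\ge cN^{1/q}$, and the first two terms are $o(F'(x_1))$ if $\epsilon<1/(2q)$. For $q=1$ we have $x_1\ge bN/\ln N$, and the right side is at most $(4\epsilon^2/b+2\epsilon-2+o(1))\ln N$.

In both cases $\partial_h^2\Psi<0$. So $\Psi$ has no interior minimum on any segment, and $\mathcal C$ is convex in these coordinates.

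A log-concave probability measure on a convex set of diameter $\ell$ has Poincaré constant at most $\ell^2/\pi^2$ [14]. Here $\ell\le2\sqrt N$. The spherical line element is at most $|d\sigma|$, so $|\nabla_\sigma f|\le|\nabla f|$. ∎

### 5.6 End of the proof

Suppose the upper bound in part 2 or part 3 fails. Then there is a slow sequence with $\int f\,d\mu=0$. In the case of part 2, it also satisfies $\mathcal E(f)\le e^{-N(B+2\varepsilon)}$ for some $\varepsilon>0$.

By Lemmas 2 and 4, $\hat\rho\to\rho_{\rm MP}$ in $\nu$-probability. Lemma 3 with $n>q$ then gives

$$\frac1N\sum_{i\ge2}F(x_i)\to\int F\,d\rho_{\rm MP}$$

in $\nu$-probability. Since $\bar F\ge r$, we get $F(x_1)\ge bN$ with probability tending to $1$. Lemma 3 with $n>2/\epsilon$ gives $x_2\le N^\epsilon$ with probability tending to $1$. So $\nu(\mathcal C)\to1$.

The same argument applies to $f=1$ and gives

$$\mu(\mathcal C)\to1.\tag{14}$$

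Thus $\int_{\mathcal C}f^2d\mu\to1$, while $\int_{\mathcal C}f\,d\mu=-\int_{\mathcal C^c}f\,d\mu\to0$. The variance of $f$ on $\mathcal C$ tends to $1$, which contradicts Lemma 5. ∎

## 6 Lower bound and Monte Carlo simulations

At $z=z_0$ the bound $\tau_N\ge1/(2N^2)$ suffices. Let $\bar z<z<z_0$, and put

$$\mathcal M=\{x\in\Omega_z:\ \max_ix_i\le x_*\}.$$

By (14), $\mu(\mathcal M)\to0$.

### 6.1 The sea inside the trap

We first show that, for every neighbourhood $\mathcal U$ of $\rho_z$ and large $N$,

$$\mu(\hat\rho\notin\mathcal U\mid\mathcal M)\le e^{-cN^2}.\tag{15}$$

Let $I(\rho)=\int x\,d\rho-\iint\ln|x-y|\,d\rho\,d\rho$. We use the large deviation principle for a Coulomb gas on a fixed interval $[0,R]$ [15]. Under the weight $\Delta(\tilde x)^2e^{-N\sum\tilde x_i}d\tilde x$, a set $\Gamma$ of empirical measures has mass at most $\exp(-N^2\inf_\Gamma I+o(N^2))$ if it is closed, and at least this if it is open.

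Since $W$ is constant on $[0,L]$ and larger on $(L,x_*]$, $\rho_z$ is the unique equilibrium measure of $V=Ax-gF$ on $[0,x_*]$. Because $g>0$, it is also the unique minimizer of $I$ among measures on $[0,x_*]$ with mean $1$ and $\int F\,d\rho\ge r$.

Before conditioning, we can write $x=\tilde x/m$, where $\tilde x$ has the above weight on $[0,\infty)^N$ and $m=\frac1N\sum\tilde x_i$. The variable $m$ is independent of $x$, and has a Gamma law with mean $1$ and variance $N^{-2}$.

Restricting to $1-1/N\le m\le1$ therefore costs a constant factor. On $\mathcal M$, this restriction keeps $\tilde x$ in $[0,x_*]^N$ and changes the empirical measure by $O(1/N)$. So $\mathcal M\cap\{\hat\rho\notin\mathcal U\}$ has weight at most $e^{-N^2(I(\rho_z)+c)}$.

For the weight of $\mathcal M$, take $z'>z$ whose edge $L'$ is below $x_*$, and put $\rho'=(1-t)\rho_z+t\rho_{z'}$ with $t>0$. If $\tilde x\in[0,L']^N$ has empirical measure close enough to $\rho'$, then $x\in\mathcal M$. Letting $t\to0$ shows that $\mathcal M$ has weight at least $e^{-N^2(I(\rho_z)+o(1))}$. This proves (15).

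### 6.2 The bottleneck

We claim that, for small $\varepsilon>0$ and large $N$,

$$\mu\big(\max_ix_i\ge x_*-\varepsilon\mid\mathcal M\big)\le e^{-N(B-C\varepsilon)},\tag{16}$$

with $C$ independent of $\varepsilon$. Drop the ordering of the charges. By (15) and a union bound over labels, it suffices to bound the measure of

$$\mathcal B=\mathcal M\cap\{x_1\ge x_*-\varepsilon,\ \hat\rho\in\mathcal U\}.$$

Run the flow of Section 5.4 backwards, for a time $t\in[x_*-L-2\varepsilon,\ x_*-L-\varepsilon]$. It maps $\mathcal B$ into $\mathcal M$ and brings $x_1$ into $[L,L+2\varepsilon]$. The charges that $x_1$ crosses are at rest, and those that move are displaced by $O(1/N)$.

The factor $J_{-t}$ is the flat Jacobian times the ratio of the values of $\Delta^2$, so crossings cause no difficulty. By (13),

$$\ln J_{-t}=2\sum_{j\ne1}\ln\frac{|x_1-t-x_j|}{|x_1-x_j|}+N\big[V(x_1)-V(x_1-t)\big]+O(\varepsilon N).$$

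After averaging over $t$, the term $\ln|x_1-t-x_j|$ is continuous in $(x_1,x_j)$. The term $\ln|x_1-x_j|$ is bounded above by a continuous truncation that agrees with it for $x_j\le L$. So for small $\mathcal U$, the average of $\ln J_{-t}$ over $t$ is at least

$$N\big[W(x_*)-W(L)-C\varepsilon\big]=N(B-C\varepsilon).$$

For each $t$ we have $\mu(\mathcal M)\ge\int_{\mathcal B}J_{-t}\,d\mu$. Averaging over $t$ and using Jensen's inequality proves (16).

Now take $f=\min\big(1,(x_*-\max_ix_i)_+/\varepsilon\big)$. Then $|\nabla f|^2\le4Nx_*/\varepsilon^2$, and the gradient vanishes outside the part of $\mathcal M$ considered in (16). For large $N$,

$$\operatorname{Var}_\mu f\ge(1-\mu(\mathcal M))\int f^2d\mu\ge\tfrac12\mu(\mathcal M).$$

Hence $\liminf\frac1N\ln\tau_N\ge B-C\varepsilon$. Letting $\varepsilon\to0$ completes the proof of the Theorem. ∎

### 6.3 The Metropolis algorithm

In "Method 1" of [1], a Gaussian amount is transferred between two eigenvalues. The move is rejected if it leaves $\Omega_z$, and is otherwise accepted by the Metropolis rule.

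**Corollary.** *Let $\bar z<z<z_0$, and let the steps in $\lambda$ have standard deviation $o(N^{-3/2})$. Started from $\mu(\cdot\,|\,\mathcal M)$, the chain leaves $\mathcal M$ within $T$ steps with probability at most $Te^{-NB(z)+o(N)}$. Its mixing time is therefore at least $e^{NB(z)-o(N)}$.*

The hypothesis covers steps of the order of the level spacing $N^{-2}$.

*Proof.* For each fixed $\varepsilon$, a step changes some $x_i$ by more than $\varepsilon$ with probability smaller than every $e^{-KN}$. By (16), the stationary probability of a step from $\mathcal M$ to its complement is then at most $\mu(\mathcal M)e^{-NB+o(N)}$. A union bound over the $T$ steps gives the first claim. The second follows because $\mu(\mathcal M)\to0$. ∎

This statement is asymptotic and does not bear on the runs at $N=50$ in [1].

## 7 Conclusion

For every fixed $q\ge1$, the dynamics in the right tail has a transition that the rate function of the entropy does not show. For $\bar z<z<z_0$, the equilibrium state has one detached eigenvalue, but a gas started in the single-sea phase needs an exponentially long time to produce it. No other trap is deeper, so the relaxation time is $e^{NB(z)+o(N)}$. Beyond $z_0$ the single sea is no longer stationary, and relaxation is polynomial.

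We have not treated $q<1$ or unequal dimensions, and at $z_0$ we have only a subexponential bound. The divergence of $B$ at $\bar z$ shows that the slowest tails have $z-\bar z$ tending to $0$ with $N$. Their relaxation time remains to be found.

## References

1. C. Nadal, S. N. Majumdar, M. Vergassola, J. Stat. Phys. **142**, 403 (2011), arXiv:1006.4091; Phys. Rev. Lett. **104**, 110501 (2010).
2. D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).
3. P. Facchi, U. Marzolino, G. Parisi, S. Pascazio, A. Scardicchio, Phys. Rev. Lett. **101**, 050502 (2008).
4. A. De Pasquale, P. Facchi, G. Parisi, S. Pascazio, A. Scardicchio, Phys. Rev. A **81**, 052324 (2010).
5. P. Facchi, G. Florio, G. Parisi, S. Pascazio, K. Yuasa, arXiv:1302.3383; P. Facchi, G. Parisi, S. Pascazio, A. Scardicchio, K. Yuasa, arXiv:1906.01269.
6. F. David, Nucl. Phys. B **348**, 507 (1991).
7. G. Ben Arous, A. Dembo, A. Guionnet, Probab. Theory Relat. Fields **120**, 1 (2001).
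8. R. Allez, L. Dumaz, J. Stat. Phys. **160**, 681 (2015).
9. R. Gheissari, C. Grant, T. Yu, arXiv:2604.20008.
10. R. Holley, S. Kusuoka, D. Stroock, J. Funct. Anal. **83**, 333 (1989).
11. D. Bakry, F. Barthe, P. Cattiaux, A. Guillin, Electron. Commun. Probab. **13**, 60 (2008).
12. C. Donati-Martin, B. Groux, M. Maïda, Ann. Inst. H. Poincaré Probab. Stat. **54**, 1805 (2018).
13. L. Lovász, S. Vempala, Random Structures Algorithms **30**, 307 (2007).
14. L. Payne, H. Weinberger, Arch. Rational Mech. Anal. **5**, 286 (1960); V. Ferone, C. Nitsch, C. Trombetti, Rend. Lincei Mat. Appl. **23**, 467 (2012).
15. G. Ben Arous, A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997); T. Bloom, N. Levenberg, F. Wielonsky, Comput. Methods Funct. Theory **15**, 555 (2015).
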